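# FINDING A FEASIBLE CONTROL UNDER COUPLED UNCERTAINTY WITHOUT CONVEXITY IN THE CONTROL

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every value of an uncertain parameter admits a feasible control. Brdys proved that one control is then feasible for all values, provided that the sets are compact and the constraints are semicontinuous, convexlike–concavelike and have a common worst case. We weaken the last requirement: at arbitrarily small tolerances, constraints which a control can violate separately need only be capable of being violated together.

For $N$ constraints which are upper semicontinuous and quasiconcave on a compact convex parameter set of dimension $d$, we also determine what is needed in place of convexity in the control. It is the Klee–Berge intersection property of order $\max\{2,\min\{N,d+1\}\}$. A family of sets closed under intersections has this property if and only if the existence theorem, stated with strict feasibility, holds for all systems whose constraint sets belong to the family. If the two conditions hold only up to a smaller order $k\ge2$ and the constraints are Lipschitz in a Euclidean parameter, we obtain the best possible bound on the unavoidable violation. Finally, an example attaining the bound is presented.

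## 1. Introduction

A control must often be chosen before the parameters of a process are known. It is safe if it satisfies the constraints of the model for every admissible parameter value. The basic existence question is whether such a control exists when each value, taken separately, admits a feasible control.

Brdys [6, Theorem 1] gave a positive answer for convexlike–concavelike cone constraints under an additivity assumption. That assumption forces any finite number of constraints to have a common worst case. Its main instance is constraint-wise uncertainty, in which each constraint has its own parameter. This instance reappeared in robust optimization [2], [3], and Marandi and den Hertog [11] treated it for nonlinear convex–concave problems. For classes of linear problems, criteria which allow coupled uncertainty are given in [5], [16].

For a single constraint the question is a minimax problem. There convexity can be replaced by quasiconvexity [14], and even by forms of connectedness [8], [10], [13], [17]. Under constraint-wise uncertainty these theorems can be applied to one constraint at a time. This is not possible when the constraints share a parameter. Nor can they be applied to the maximum of the constraints, which need not be quasiconcave. Vector minimax theorems such as [15] concern cone saddle points and efficient values, which is a different question.

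In this paper the coupled case is treated without convexity in the control. Under the compactness, semicontinuity and concavity assumptions stated below, the results are as follows.

- Theorems 1 and 2 give existence under a joint violation condition and an intersection property of the constraint sets. Theorem 2 contains the theorem of Brdys.
- Theorem 3 shows that the intersection property, including its order, is necessary and sufficient as a condition on a family of constraint sets.
- Theorem 4 gives the sharp error bound for Lipschitz constraints when the order is too small.

In particular, connectedness suffices for two constraints, and for any number of constraints with a scalar parameter. It does not suffice for three constraints with two parameters, even when there is a common worst case.

## 2. Problem formulation and basic conditions

Let $G$ be the set of controls, $\Gamma$ the set of parameter values, and
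$$f_i:G\times\Gamma\to\mathbb R,\qquad i\in I,$$
the constraints. The sets $G,\Gamma,I$ are nonempty.

**Definition 1**

A control $c$ is *$\gamma$-feasible* if $f_i(c,\gamma)\le0$ for all $i$, and *strictly $\gamma$-feasible* if all these inequalities are strict. It is *$\Gamma$-feasible* if it is $\gamma$-feasible for every $\gamma\in\Gamma$.

The constraint of [6] is $\tilde P(c,\gamma)\in S$, where $S$ is a closed convex cone in a Banach space. Let $\tilde S$ be the intersection of the dual cone with the dual unit ball. By the separation theorem, this constraint is the case
$$I=\tilde S,\qquad f_{z^*}(c,\gamma)=-z^*(\tilde P(c,\gamma)).\tag{1}$$

**Definition 2**

A family $\mathcal H$ of real functions on a set is *convexlike* if for all points $a,a'$ and all $t\in[0,1]$ there is a point $a''$ with
$$h(a'')\le(1-t)h(a)+th(a')\qquad\text{for all }h\in\mathcal H .$$
It is *concavelike* if $-\mathcal H$ is convexlike. The system is *convexlike–concavelike* if the family of all $f_i(\cdot,\gamma)$ is convexlike and the family of all $f_i(c,\cdot)$ is concavelike.

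**Definition 3**

The *violation sets* of a control $c$ at level $\alpha$ are the sets $\{\gamma:f_i(c,\gamma)>\alpha\}$, $i\in I$. Condition $(V_k)$ holds at level $\alpha$ if, for every $c$, any $k$ or fewer of its nonempty violation sets have a common point.

We say that the system has a *common worst case* if, for every $c$, any finitely many of the functions $f_i(c,\cdot)$ have a common maximizer. This implies $(V_k)$ for every $k$ at every level.

**Definition 4**

A family $\mathcal L$ of sets has the *Klee–Berge property* $(K_k)$ if the following holds for $2\le m\le k$: whenever $C_1,\dots,C_m$ and their union belong to $\mathcal L$, and every $m-1$ of the $C_j$ have a common point, all $m$ have a common point.

An *$\alpha$-section* of the system is an intersection of any collection of the sets $\{c:f_i(c,\gamma)\le\alpha\}$. The empty collection gives $G$. The system satisfies $(K_k)$ at level $\alpha$ if its $\alpha$-sections do.

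The name refers to the theorem of Klee [9] and Berge [4] that compact convex sets have this property for all $k$. Property $(K_2)$ says that no member is the disjoint union of two nonempty members. It is an abstract connectedness condition of the kind used in [8], [13].

We write $(K_\infty)$ and $(V_\infty)$ when the condition holds for all finite $k$. Both conditions pass to subsystems, and $(K_k)$ passes to subfamilies. When $\Gamma$ is convex we put
$$N=|I|,\qquad d=\dim\Gamma,\qquad \nu=\max\{2,\min\{N,d+1\}\}.\tag{2}$$
These numbers may be infinite.

The concept of the proof is to give each constraint its own copy of the parameter. If no $\Gamma$-feasible control exists, then, up to taking closures, some choice of the copies defeats every control. We take such a choice lying in the smallest possible ball, and use the two conditions to show that the radius is zero.

## 3. An existence theory

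We begin by showing that the usual convexity and connectedness assumptions imply the Klee–Berge property. Intersection results of type (b) below are known, see [7]. Recall that a space is $r$-connected if it is path connected and its homotopy groups vanish up to degree $r$.

**Proposition 1**

*Let $G$ be a compact Hausdorff space, $\mathcal H$ a family of lower semicontinuous real functions on $G$, and $\alpha\in\mathbb R$. Let $\mathcal L$ consist of all intersections of sets $\{h\le\alpha\}$, $h\in\mathcal H$, and $\mathcal L_0$ of the finite intersections, $G$ included.*

*(a) If the nonempty members of $\mathcal L_0$ are connected, then $\mathcal L$ has $(K_2)$.*

*(b) If they are $(k-2)$-connected, then $\mathcal L$ has $(K_k)$. In particular, $(K_\infty)$ holds for quasiconvex functions on a compact convex set.*

*(c) If $\mathcal H$ is convexlike, then $\mathcal L$ has $(K_\infty)$.*

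**Proof**

Suppose that $C_1,\dots,C_m$ and $C=\bigcup C_j$ belong to $\mathcal L$, that every $m-1$ of the $C_j$ meet, and that $\bigcap C_j=\emptyset$. By normality there are open sets $U_j\supset C_j$ with $\bigcap U_j=\emptyset$. By compactness there are $C',C_j'\in\mathcal L_0$ with
$$C\subset C'\subset\bigcup_jU_j,\qquad C_j\subset C_j'\subset U_j .$$

(a) If $m=2$, the sets $U_1,U_2$ disconnect $C'$.

(b) Let $m\le k$. For nonempty $A\subset\{1,\dots,m\}$, the set $Q_A=C'\cap\bigcap_{j\notin A}C_j'$ is a nonempty member of $\mathcal L_0$, and it increases with $A$. Let $\Delta_A$ be the corresponding face of a simplex $\Delta$ with $m$ vertices. Its boundary has dimension $|A|-2\le k-2$. By induction on $|A|$ we therefore obtain a continuous map $\varphi:\Delta\to C'$ with $\varphi(\Delta_A)\subset Q_A$ for all $A$.

The closed sets $T_j=\Delta\setminus\varphi^{-1}(U_j)$ cover $\Delta$, and $T_j$ misses $\Delta_A$ when $j\notin A$. Hence $\Delta_A\subset\bigcup_{j\in A}T_j$. By the Knaster–Kuratowski–Mazurkiewicz lemma the $T_j$ have a common point. Its image lies in $C'$ and in no $U_j$, a contradiction.

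(c) Let $v_j$ be the maximum of $0$ and the finitely many functions $h-\alpha$ defining $C_j'$. The function $\max_jv_j$ is positive and lower semicontinuous. It attains its minimum $\tau>0$ over $C$ at some point $c$.

Choose $l$ with $c\in C_l$, and choose $c'\in\bigcap_{j\ne l}C_j$. Let $c''$ be given by Definition 2 for $c,c'$ and a small $t>0$. Then $c''\in C$, because the inequalities defining $C$ are preserved. Moreover,
$$v_j(c'')\le(1-t)\tau\quad(j\ne l),\qquad v_l(c'')\le t\,v_l(c')<\tau .$$
This contradicts the minimality of $\tau$. ∎

The next two lemmas concern the following situation. Let $N$ be finite and let $\Omega\subset\mathbb R^p$ be nonempty, compact and convex. For each $c$ in a nonempty set $G$, let $B_1(c),\dots,B_N(c)$ be convex, possibly empty, subsets of $\Omega$. For a tuple $E=(E_1,\dots,E_N)$ of arbitrary subsets of $\Omega$, put
$$G(E)=\{c\in G:\ B_i(c)\cap E_i=\emptyset\text{ for all }i\}.$$
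Let $\mathcal G$ be the family of all sets $G(E)$, and let
$$W=\{x\in\Omega^N:\ \text{for every }c\in G\text{ there is }i\text{ with }x_i\in\overline{B_i(c)}\}.\tag{3}$$
The set $W$ is compact.

The first lemma is a form of the connectedness argument of scalar minimax theory.

**Lemma 1**

*Let $\mathcal G$ have $(K_2)$. If the sets $E_i\subset\Omega$ are nonempty, compact and convex, and $G(E)=\emptyset$, then $W$ meets $E_1\times\dots\times E_N$.*

**Proof**

Fix $i$ and a hyperplane $H$ meeting $E_i$. Let $E_i^+$ and $E_i^-$ be the parts of $E_i$ in the two closed half-spaces. Let $C^+,C^-,C^0$ be obtained from $G(E)$ by replacing $E_i$ with $E_i^+$, $E_i^-$, $E_i\cap H$, respectively.

We have $C^+\cap C^-=G(E)=\emptyset$. We also have $C^+\cup C^-=C^0$, since the convex set $B_i(c)\cap E_i$ misses $H$ exactly when it lies in one of the open half-spaces. By $(K_2)$, one of $C^+,C^-$ is empty. Thus $E_i$ can be replaced by one of its two parts while $G(E)$ remains empty.

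Repeat this cyclically over all indices $i$ and all coordinates of $\mathbb R^p$, each time bisecting the range of that coordinate on the current $E_i$. The resulting nested sets shrink to points $x_i\in E_i$. For each $c$ there is an $i$ such that $B_i(c)$ meets the $i$-th set at infinitely many stages. Then $x_i\in\overline{B_i(c)}$, so $x\in W$. ∎

The second lemma is the main step.

**Lemma 2**

*Let $k\ge2$ and $n=\min\{N,\dim\Omega+1\}$. Assume that*

*1) $\mathcal G$ has $(K_k)$;*

*2) for each $c$, any $k$ or fewer nonempty sets among the $B_i(c)$ have a common point;*

*3) for each $c$, at least one $B_i(c)$ is nonempty.*

*Then there are $x\in W$ and $q\in\Omega$ such that, with $\rho=\max_i|x_i-q|$, one of the following holds:*

*(i) $\rho=0$;*

*(ii) there are $m$ unit vectors $u_j$, where $k<m\le n$, whose convex hull contains $0$, such that every $k$ of the half-spaces*
$$H_j=\{y:\langle u_j,y-q\rangle\ge\rho\}\tag{4}$$
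*have a common point in $\Omega$.*

*In particular, if $k\ge n$, then $(q,\dots,q)\in W$ for some $q\in\Omega$.*

**Proof**

By 3) and Lemma 1 with all $E_i=\Omega$, the set $W$ is nonempty. Let $\rho$ be the minimum of $\max_i|x_i-q|$ over $(x,q)\in W\times\Omega$. Among the minimizers choose one for which $\sum_i|x_i-q|$ is least. Put $r_i=|x_i-q|$ and suppose that $\rho>0$. We write $D(y,r)=\{z\in\Omega:|z-y|\le r\}$.

*Step 1.* The point $q$ lies in the convex hull of $\{x_i:r_i=\rho\}$. Otherwise a small move of $q$ towards its nearest point in that hull would stay in $\Omega$ and decrease $\max_i|x_i-q|$.

By Carathéodory's theorem there is a set $J$ of $m\le n$ indices with $r_j=\rho$ for $j\in J$ and $q\in\operatorname{conv}\{x_j:j\in J\}$. The unit vectors $u_j=(x_j-q)/\rho$, $j\in J$, have $0$ in their convex hull.

*Step 2.* Fix $\eta\in(0,\rho)$ and let $j\in J$. No $x'\in W$ satisfies both $|x'_j-q|\le\rho-\eta$ and $|x_i'-q|\le r_i$ for all $i\ne j$, since $(x',q)$ would be a minimizer with a smaller sum.

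As $W$ is compact, this remains true with $r_i+\delta$ in place of $r_i$, for some $\delta\in(0,\eta)$ common to all $j\in J$. By Lemma 1 there are therefore controls $c_j$, $j\in J$, with
$$B_j(c_j)\cap D(q,\rho-\eta)=\emptyset,\qquad B_i(c_j)\cap D(q,r_i+\delta)=\emptyset\quad(i\ne j).\tag{5}$$

*Step 3.* Let $A\subset J$ with $1\le|A|\le k$. Define $C=G(E)$, where
$$E_i=D(q,\rho-\eta)\quad(i\in A),\qquad E_i=D(x_i,\delta)\quad(i\notin A),$$
and put
$$C_j=\{c\in C:\ B_j(c)\cap D(x_j,\delta)=\emptyset\},\qquad j\in A .$$
All these sets belong to $\mathcal G$.

A control lying in every $C_j$ would satisfy $x_i\notin\overline{B_i(c)}$ for all $i=1,\dots,N$. Since $x\in W$, it follows that $\bigcap_{j\in A}C_j=\emptyset$.

On the other hand, $D(x_i,\delta)\subset D(q,r_i+\delta)$ for all $i$, and $r_i=\rho$ for $i\in A$. Hence (5) shows that, for $j\in A$, the control $c_j$ belongs to $C$ and to every $C_l$ with $l\in A\setminus\{j\}$.

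Consequently the sets $C_j$ do not cover $C$. For $|A|\ge2$ this follows from $(K_k)$. For $|A|=1$ it holds because $C_j$ is empty and $C$ is not.

*Step 4.* Take $c\in C\setminus\bigcup_{j\in A}C_j$. For each $j\in A$, the set $B_j(c)$ contains a point $y_j$ with $|y_j-x_j|\le\delta<\eta$, and it misses $D(q,\rho-\eta)$. By 2) there is a point $w\in\bigcap_{j\in A}B_j(c)$. Convexity of $B_j(c)$ gives
$$|(1-t)y_j+tw-q|>\rho-\eta\qquad(0\le t\le1,\ j\in A).$$

Let $\eta\to0$ along a sequence for which $w$ converges to some $w_A\in\Omega$. The points $x,q$ and the set $A$ do not depend on $\eta$, so
$$|x_j-q+t(w_A-x_j)|\ge\rho=|x_j-q|\qquad(0\le t\le1,\ j\in A).$$
Squaring and differentiating at $t=0$ yields $\langle u_j,w_A-x_j\rangle\ge0$. This says that $w_A\in H_j$ for every $j\in A$.

Finally, the $m$ half-spaces $H_j$ have no common point, because $0\in\operatorname{conv}\{u_j\}$ and $\rho>0$. Hence $m>k$, and (ii) holds. ∎

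We can now state the existence theorems. The first needs no topology or linear structure on the controls.

**Theorem 1**

*Let $G$ be any nonempty set and let $I$ be finite. Let $\Gamma$ be a compact convex subset of a Hausdorff locally convex space. Assume that*

*1) every $f_i(c,\cdot)$ is upper semicontinuous and quasiconcave;*

*2) $(K_\nu)$ and $(V_\nu)$ hold at level $0$, with $\nu$ given by (2);*

*3) for every $\gamma\in\Gamma$ there is a strictly $\gamma$-feasible control.*

*Then there is a $\Gamma$-feasible control.*

**Proof**

For each $\gamma$ choose a strictly $\gamma$-feasible control $c_\gamma$. The set $\{\gamma':f_i(c_\gamma,\gamma')\ge0\}$ is compact and convex, and does not contain $\gamma$. Choose a continuous affine function $\ell_{\gamma,i}$ which is nonnegative on this set and negative at $\gamma$.

The open sets $\{\gamma':\ell_{\gamma,i}(\gamma')<0\text{ for all }i\}$ cover $\Gamma$. Take a finite subcover, indexed by $\gamma_1,\dots,\gamma_s$, and put
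$$\pi=(\ell_{\gamma_l,i})_{l,i},\qquad\Omega=\pi(\Gamma),\qquad B_i(c)=\pi\big(\{\gamma:f_i(c,\gamma)>0\}\big).$$
Then $\Omega$ is compact and convex, $\dim\Omega\le d$, and the sets $B_i(c)$ are convex. Each set
$$G(E)=\bigcap_i\ \bigcap_{\gamma\in\Gamma,\ \pi(\gamma)\in E_i}\{c:f_i(c,\gamma)\le0\}$$
is a $0$-section. Thus assumptions 1) and 2) of Lemma 2 hold with $k=\nu$.

If no control is $\Gamma$-feasible, assumption 3) of the lemma holds too, and we obtain $q\in\Omega$ with $(q,\dots,q)\in W$. By the choice of the subcover, there is an $l$ with $q_{l,i}<0$ for all $i$. But the coordinate $(l,i)$ is nonnegative on $\overline{B_i(c_{\gamma_l})}$. This contradicts (3) for the control $c_{\gamma_l}$. ∎

**Theorem 2**

*Let $G,\Gamma$ be compact Hausdorff spaces and let $I$ be arbitrary. Let every $f_i$ be lower semicontinuous in $c$ and upper semicontinuous in $\gamma$. Suppose that for every $\gamma$ there is a $\gamma$-feasible control. Assume one of the following:*

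*(a) $\Gamma$ is a convex subset of a Hausdorff locally convex space, every $f_i(c,\cdot)$ is quasiconcave, and both $(K_\nu)$ and $(V_\nu)$ hold along a sequence of positive levels tending to $0$;*

*(b) the system is convexlike–concavelike, and $(V_\infty)$ holds along such a sequence.*

*Then there is a $\Gamma$-feasible control.*

**Proof**

Consider the closed sets
$$\{c:\ f_i(c,\gamma)\le\alpha\text{ for all }i\in I_0,\ \gamma\in\Gamma\},\tag{6}$$
where $I_0\subset I$ is finite and nonempty and $\alpha$ belongs to the sequence. They form a downward directed family. By compactness it is enough to show that each is nonempty. In case (a) this follows from Theorem 1, applied to the functions $f_i-\alpha$, $i\in I_0$.

In case (b), suppose that (6) is empty, and fix $\beta\in(0,\alpha)$. By upper semicontinuity and compactness there are controls $c_1,\dots,c_s$ such that, for each $\gamma$, some $l$ satisfies $f_i(c_l,\gamma)<\beta$ for all $i\in I_0$.

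For each map $\sigma:\{1,\dots,s\}\to I_0$, the set
$$\{y\in\mathbb R^s:\ \text{there is }\gamma\text{ with }y_l\le f_{\sigma(l)}(c_l,\gamma)\text{ for all }l\}$$
is convex by the concavelike assumption, and it misses $(\beta,\infty)^s$. Separation gives a probability vector $\lambda^\sigma$ with
$$\sum_l\lambda^\sigma_l\,f_{\sigma(l)}(c_l,\gamma)\le\beta\qquad\text{for all }\gamma.\tag{7}$$

Let $b\ge0$ be an upper bound for the finitely many functions $f_i(c_l,\cdot)$. Choose $M>0$ so that $\lambda_l^\sigma M\ge b$ whenever $\lambda_l^\sigma>0$, and put $g_i=\max\{f_i,-M\}$. Inequality (7) remains true with $g$ in place of $f$. Indeed, either no term of positive weight changes, or the new sum is at most $-\lambda_l^\sigma M+b\le0$ for some $l$.

Let $\mathcal M$ be the set of finitely supported probability measures on $\Gamma$, and let $g_i(c,\mu)$ denote the mean of $g_i(c,\cdot)$ under $\mu$. Put
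$$\pi(\mu)=(g_i(c_l,\mu))_{l,i},\qquad\Omega=\overline{\pi(\mathcal M)},\qquad B_i(c)=\pi\big(\{\mu:g_i(c,\mu)>\alpha\}\big).$$
The set $\Omega$ is compact and convex, and the sets $B_i(c)$ are convex.

We check the assumptions of Lemma 2 for every $k$. The functions $g_i(\cdot,\mu)$ are lower semicontinuous. They form a convexlike family, because $t\mapsto\max\{t,-M\}$ is convex and nondecreasing. So Proposition 1(c) gives assumption 1).

Next, $B_i(c)$ is nonempty exactly when $f_i(c,\gamma)>\alpha$ for some $\gamma$, and it contains the image of the point mass at every such $\gamma$. Hence $(V_\infty)$ gives assumption 2), and the emptiness of (6) gives assumption 3).

We obtain $q\in\Omega$ with $(q,\dots,q)\in W$. For each $l$ there is then an index $\sigma(l)$ with $q\in\overline{B_{\sigma(l)}(c_l)}$, so that $q_{l,\sigma(l)}\ge\alpha$. But (7) for $g$ passes to means and limits, and gives $\sum_l\lambda_l^\sigma q_{l,\sigma(l)}\le\beta<\alpha$. This is a contradiction. ∎

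**Remark 1**

Case (b) contains Theorem 1 of [6]. We read its first assumption as in Theorem 2 of that paper: $\tilde P$ is concavelike on $G$ and convexlike on $\Gamma$. The system (1) is then convexlike–concavelike and has the required semicontinuity.

Assumption 3) of [6] says that $z^*\mapsto\max_\gamma f_{z^*}(c,\gamma)$ is affine on $\tilde S$. So, for finitely many constraints, the maximum of their average equals the average of their maxima. A maximizer of the average must then maximize each of them. This is a common worst case, and $(V_\infty)$ follows.

The new assumption is strictly weaker. Take $G=[0,2]$, $\Gamma=[0,1]$ and
$$f_1=\min\{c,1+\gamma\},\qquad f_2=\min\{c,2-\gamma\}.$$
This system satisfies (b), since below level $1$ each violation set is empty or all of $\Gamma$. It has no common worst case at $c=2$.

**Remark 2**

In a two-stage problem, Theorem 2 can be applied for each fixed first-stage decision, with a bound on the cost included among the constraints. Whenever its assumptions hold, static and adjustable feasibility coincide. Constraint-wise uncertainty gives a common worst case, and convexity gives $(K_\infty)$. The equivalence of [11] for compact convex–concave problems is therefore a special case of (a).

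Case (a) needs no convexity of any kind in the control. In case (b), where $\Gamma$ has no linear structure, the convexlike assumption is retained.

## 4. Necessity of the conditions

An individual system may have a $\Gamma$-feasible control for accidental reasons. The appropriate question is which families of sets can take the place of the convex sets in the existence theorem. It has a complete answer.

**Theorem 3**

*Let $\mathcal L$ be a family of sets which contains $\emptyset$ and is closed under intersections of nonempty subfamilies. Let $N,d\ge1$ be integers and $\nu=\max\{2,\min\{N,d+1\}\}$. Call a system admissible if*

- *it has at most $N$ constraints, each upper semicontinuous and quasiconcave in $\gamma$ on a compact convex set $\Gamma\subset\mathbb R^d$;*
- *$G$ and all the sets $\{c:f_i(c,\gamma)\le0\}$ belong to $\mathcal L$;*
- *$(V_\nu)$ holds at level $0$, and every $\gamma$ admits a strictly $\gamma$-feasible control.*

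*The following statements are equivalent:*

*(i) $\mathcal L$ has $(K_\nu)$;*

*(ii) every admissible system has a $\Gamma$-feasible control;*

*(iii) every admissible system which is affine in $\gamma$ and has a common worst case has a $\Gamma$-feasible control.*

**Proof**

Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails. Then there are $C_1,\dots,C_m\in\mathcal L$, with $2\le m\le\nu$ and $G=\bigcup C_j\in\mathcal L$, such that every $m-1$ of them meet but all $m$ do not.

First let $m\le N$. Take for $\Gamma$ the probability simplex with vertices $e_1,\dots,e_m$. Its dimension is $m-1\le d$. Put
$$f_i(c,\gamma)=\begin{cases}-1,&c\in C_i,\\[2pt] \dfrac1{m+1}-\gamma_i,&c\notin C_i .\end{cases}$$
These functions are affine in $\gamma$. Every sublevel set of $f_i(\cdot,\gamma)$ is $\emptyset$, $C_i$ or $G$.

Each $\gamma$ has a coordinate $\gamma_j\ge1/m$, and then any $c\in\bigcap_{i\ne j}C_i$ is strictly $\gamma$-feasible. Each control $c$ lies in some $C_j$, and then $e_j$ maximizes all the functions $f_i(c,\cdot)$. However, $c$ also lies outside some $C_i$, and $f_i(c,e_j)=1/(m+1)>0$. Thus (iii) fails.

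If $m>N$, then $N=1$ and $m=2$. Take $\Gamma=[0,1]$, and let $f_1=\gamma-2/3$ on $C_1$ and $f_1=1/3-\gamma$ on $C_2$. The sublevel sets are among $\emptyset,C_1,C_2,G$. Every $\gamma$ admits a strictly feasible control, and no control is $\Gamma$-feasible. Again (iii) fails. ∎

If the members of $\mathcal L$ are closed subsets of a compact Hausdorff space, the functions just constructed are lower semicontinuous in $c$, and their sections at all levels belong to $\mathcal L$. So $(K_\nu)$ is necessary for Theorem 2(a) in the same sense.

**Remark 3**

Every finite configuration of closed convex sets excluded by $(V_\infty)$ leads to a counterexample, even with convex sections. Let $B_1,\dots,B_m$ be nonempty closed convex subsets of $\Gamma$ with no common point. Let $G$ be the probability simplex in $\mathbb R^m$. Put $f_i(c,\gamma)=1$ if $c_i>0$ and $\gamma\in B_i$, and $f_i(c,\gamma)=-1$ otherwise.

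These functions have the semicontinuity and quasiconcavity required in Theorem 2(a). Their nonempty sections are faces of $G$, and their only nonempty violation sets at level $0$ are the $B_i$. The control $e_j$ is strictly $\gamma$-feasible whenever $\gamma\notin B_j$. No control is $\Gamma$-feasible.

## 5. Approximately feasible controls

When $N$ and $d$ are both large, the two conditions may be available only for a small order $k$. They still limit the violation that must be accepted. For $2\le k\le n$ put
$$\theta(n,k)=\sqrt{\frac{n-k}{k(n-1)}} .$$
This number increases with $n$, is smaller than $1/\sqrt k$, and vanishes for $k=n$.

We use the following theorem of Adiprasito, Bárány, Mustafa and Terpai [1, Theorem 5.1 of the arXiv version]:

> Let $m\ge k$ convex sets in a Euclidean space be given. If every $k$ of them have a common point in a fixed closed ball of radius $R$, then some point is within distance $R\,\theta(m,k)$ of each of the $m$ sets.

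**Theorem 4**

*Let $G$ be a compact Hausdorff space. Let $\Gamma\subset\mathbb R^d$ be compact, convex and contained in a Euclidean ball of radius $R$. Let $n=\min\{N,d+1\}$ and $2\le k\le n$. Assume that*

*1) every $f_i$ is lower semicontinuous in $c$, and quasiconcave and $L$-Lipschitz in $\gamma$;*

*2) $(K_k)$ and $(V_k)$ hold at all positive levels;*

*3) for every $\gamma$ there is a $\gamma$-feasible control.*

*Then there is a control $c$ such that*
$$f_i(c,\gamma)\le LR\,\theta(n,k)\qquad\text{for all }i\in I,\ \gamma\in\Gamma.\tag{8}$$
*The constant $\theta(n,k)$ is best possible for all $n$ and $k$.*

**Proof**

As in Theorem 2, it is enough to show that the set (6) is nonempty for every finite $I_0$ and every $\alpha>LR\,\theta(n,k)$. Suppose that it is empty. Apply Lemma 2 with $\Omega=\Gamma$ and $B_i(c)=\{\gamma:f_i(c,\gamma)>\alpha\}$, $i\in I_0$, to obtain $x$, $q$ and $\rho$.

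We claim that $\rho\le R\,\theta(n,k)$. This is clear in case (i) of the lemma. In case (ii), the quoted theorem gives a point $z$ within distance $R\,\theta(m,k)\le R\,\theta(n,k)$ of each half-space (4). Since $0\in\operatorname{conv}\{u_j\}$, some $j$ satisfies $\langle u_j,z-q\rangle\le0$. The distance from $z$ to this $H_j$ is at least $\rho$, which proves the claim.

Let $c$ be a $q$-feasible control. Since $x\in W$, there is an $i$ with $x_i\in\overline{B_i(c)}$. Then
$$\alpha\le f_i(c,x_i)\le f_i(c,q)+L\rho\le LR\,\theta(n,k),$$
a contradiction. This proves (8). For $k=n$ the constant is zero, and for $k<n$ its optimality is shown in the next section. ∎

## 6. An example

The example uses the regular simplex, which is also extremal in [1]. Let $2\le k<n$ and $\theta=\theta(n,k)$. Let $\Gamma$ be the unit ball of $\mathbb R^{n-1}$, and let $u_1,\dots,u_n$ be unit vectors with $\langle u_i,u_j\rangle=-1/(n-1)$ for $i\ne j$. Their sum is zero.

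Let $G_s$ be the set of probability vectors in $\mathbb R^n$ with at most $s$ nonzero coordinates. On $G_s\times\Gamma$ define
$$f_i(c,\gamma)=\min\{nc_i,1\}\cdot\min\{\langle u_i,\gamma\rangle,\theta\},\qquad i=1,\dots,n.$$
These functions are jointly continuous, and they are concave and $1$-Lipschitz in $\gamma$.

For each $\gamma$, some $j$ has $\langle u_j,\gamma\rangle\le0$, and then $e_j$ is $\gamma$-feasible. On the other hand, each control has a coordinate $c_i\ge1/n$, and then $f_i(c,u_i)=\theta$. Hence
$$\min_c\ \max_{i,\gamma}f_i(c,\gamma)=\theta .$$

It remains to check assumption 2) of Theorem 4. For a set $A$ of $k$ indices,
$$\Big|\sum_{i\in A}u_i\Big|^2=k-\frac{k(k-1)}{n-1}=k^2\theta^2 .$$
So the unit vector $\gamma_A=(k\theta)^{-1}\sum_{i\in A}u_i$ satisfies $\langle u_i,\gamma_A\rangle=\theta$ for $i\in A$. It maximizes all the functions $f_i(c,\cdot)$ with $i\in A$, and $(V_k)$ follows.

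At a level $\alpha>0$, the set $\{c:f_i(c,\gamma)\le\alpha\}$ is either $G_s$ or has the form $\{c\in G_s:c_i\le t\}$ with $0<t<1/n$. A finite intersection of such sets therefore has the form
$$\{c\in G_s:\ c_i\le t_i\text{ for }i\in J\},\qquad 0<t_i<1/n .\tag{9}$$

*The case $s=n$.* The sets (9) are convex, so $(K_\infty)$ holds. The bound (8) is thus attained with a convex set of controls and convex sections.

*The case $s=k$.* The system has a common worst case, namely $\gamma_A$ for any $A$ containing the support of $c$. The set (9) is empty if $J=\{1,\dots,n\}$. Otherwise, multiply the coordinates in $J$ by $\tau\in[0,1]$, and divide the whole vector by
$$1-(1-\tau)\sum_{i\in J}c_i .$$
This number is positive and at least $\tau$. So the coordinates in $J$ do not increase, and the support does not grow.

As $\tau$ goes from $1$ to $0$, this gives a deformation retraction of (9) onto the $(k-1)$-skeleton of the simplex spanned by the $e_i$, $i\notin J$. That skeleton is $(k-2)$-connected, so $(K_k)$ holds by Proposition 1(b). The bound (8) is thus also attained in the presence of a common worst case.

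Other values of $L$, $R$, $N$ and $d$ with the same $n$ are obtained by rescaling, repeating constraints, or taking the ball in a larger space.

For $s=k=n-1$ the controls form a topological sphere of dimension $n-2$, and all nonempty sets (9) are $(n-3)$-connected, yet there is no $\Gamma$-feasible control. The degree of connectivity $\nu-2$, which suffices by Proposition 1(b) and Theorem 2(a), therefore cannot be lowered for any $\nu\ge3$. In the smallest case there are three constraints, two parameters and a circle of controls, and every control violates some constraint by $1/2$.
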